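\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\Ex}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\linf}[1]{\|#1\|_\infty}
\newcommand{\estat}{\varepsilon_{\rm stat}}
\newcommand{\ehet}{\varepsilon_{\rm het}}
\newcommand{\eloc}{\varepsilon_{\rm loc}}
\newcommand{\edr}{\varepsilon_{\rm drift}}

\title{Tight Convergence Rates of Federated Q-Learning\\ across Heterogeneous Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that train a common policy at different sites seldom see the same dynamics. We determine what this costs in synchronous federated Q-learning, where $K$ agents run $T$ iterations and average their tables once every $E\ge2$ iterations. Let $H=1/(1-\gamma)$ be the effective horizon and $\kappa$ the heterogeneity of the transition kernels. Wang, Yang and Su bounded the error due to heterogeneity by $\tilde O(\kappa H^3E/T)$. They proved a lower bound of order $HE/T$ for constant stepsizes and constant $\kappa$. We show that, under the best nonincreasing stepsizes, its worst-case value is
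\[
\Theta\Big(\min\Big\{H,\ \kappa H^2,\ \frac{\kappa H^3E}{T},\ \frac{\sqrt{\kappa K}\,H^{5/2}E}{T}\Big\}\Big),
\]
where $\Theta$ hides only numerical constants. The upper bound comes from a convergence theorem that holds for every stepsize schedule and every $E$. The same theorem lowers the sampling error from $H^{5/2}/\sqrt{KT}$ to $H^2/\sqrt{KT}$, and we match the total error from below up to a logarithm. We also characterize the best error over arbitrary deterministic schedules, which can be much smaller than the best error over nonincreasing ones.
\end{abstract}

\section{Introduction}

Reinforcement learning needs many samples, and a natural way to collect them is to let many agents work in parallel. In federated reinforcement learning, the agents keep their samples and send only their current estimates to a server, which averages them. Communication is expensive, so each agent makes several local updates between averages. If the agents operate in different environments, these updates pull their estimates in different directions, and averaging does not fully undo the effect.

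\citet{wang2025} studied this effect for synchronous federated Q-learning. Their main theorem concerns a constant stepsize $\lambda\le1/E$ with $\lambda(E-1)\le\min\{\frac{1-\gamma}{4\gamma},\frac1K\}$. It bounds the $\ell_\infty$ error, with probability at least $1-3\delta$, by
\begin{equation}\label{eq:old}
4H^2e^{-\frac12\sqrt{\lambda T/H}}+14\gamma^2H^2\lambda(E-1)\kappa+16H^2\sqrt{\frac\lambda K\log\frac{|\cS||\cA|KT}{\delta}} .
\end{equation}
After tuning $\lambda$, this is $\tilde O(\kappa H^3E/T+H^{5/2}/\sqrt{KT})$. They also gave an instance with $\kappa$ of constant order on which constant stepsizes incur error $\Omega(HE/T)$ for large $T$. The two heterogeneity bounds are a factor $H^2$ apart, and the lower bound gives no dependence on $\kappa$ or $K$. Time-varying stepsizes were left open, with the conjecture that they do about as well as constant ones.

{\bf Contributions.} We determine the worst-case convergence rate of this algorithm jointly in $T,E,K,\kappa$ and $H$. Throughout, $c$ and $C$ are positive numerical constants that may change from line to line.
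\begin{itemize}
\item We prove a convergence bound for all stepsizes in $[0,1]$ and all $E$ (Theorem~\ref{thm:upper}). With stepsizes $3H/(t+3H)$, the heterogeneity term is $O(\min\{\kappa H^3,\sqrt{\kappa K}H^{5/2}\}E/T)$, with no logarithm. The sampling term is $\tilde O(H^2/\sqrt{KT})$.
\item We prove a matching lower bound for all nonincreasing stepsizes, even when the iterates are averaged (Theorem~\ref{thm:lower}). The heterogeneity term is matched up to a numerical constant, and the total error up to a logarithm. For constant $\kappa$ and large $T/E$, the lower bound rises from $HE/T$ to $H^{5/2}\sqrt{\min\{H,K\}}\,E/T$. In particular, the worst-case cost of heterogeneity grows with the number of agents until $K$ reaches $\kappa H$.
\item We characterize the best error over all deterministic schedules (Theorem~\ref{thm:any}). In the worst-case sense, the conjecture above is true for decaying stepsizes and false for general ones.
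\end{itemize}

\section{Related Work}

{\bf Federated Learning.} Local updates with periodic averaging were popularized by \citet{mcmahan2017}. In convex optimization, the resulting drift is analyzed by \citet{karimireddy2020}, \citet{woodworth2020} and \citet{glasgow2022}. These analyses rely on smoothness, which the Bellman optimality operator lacks.

{\bf Reinforcement Learning.} With a generative model, the minimax number of samples per state-action pair is $\tilde\Theta(H^3/\epsilon^2)$ \citep{azar2013}. For Q-learning, \citet{wainwright2019} proved the bound $\tilde O(H^5/\epsilon^2)$ using monotonicity of the Bellman operator. \citet{li2024} showed that the sharp order is $H^4/\epsilon^2$. Their lower bound exploits the overestimation caused by maximizing over noisy estimates \citep{hasselt2010}.

{\bf Federated Reinforcement Learning.} For identical environments, linear speedup was proved by \citet{khodadadian2022} and sharpened to $\tilde O(H^5/(K\epsilon^2))$ by \citet{woo2023}. In the same setting, \citet{salgia2024} showed that local overestimation forces $\tilde\Omega(H)$ communication rounds. They also gave a different, variance-reduced algorithm with optimal sample complexity. For different environments, \citet{jin2022} studied the averaged MDP with known kernels. \citet{mangold2024} quantified the heterogeneity bias of federated linear stochastic approximation and removed it with control variates, and \citet{mangold2025} analyzed federated SARSA. To our knowledge, the bounds of \citet{wang2025} are the best available for the algorithm and setting considered here. Table~\ref{tab} compares the rates.

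{\bf Technical comparisons with \citet{woo2023,wang2025,li2024}.} These works bound the error through recursions that involve the random iterates. We trap all local iterates between two deterministic barriers, so only sums of independent variables have to be controlled. Sandwiching by monotonicity is a standard device, used for Q-learning by \citet{wainwright2019}. Our barriers are quadratic functions of $V^*$, and their curvature plays the role of the total-variance argument of \citet{azar2013}. It absorbs the heterogeneity drift as well as the noise.

Our lower bound for the noise terms uses duplicated actions to create overestimation, an idea from \citet{li2024} and \citet{salgia2024}. The lower bound for the heterogeneity term needs no noise: each agent is given its own action to overestimate.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
Work & Sampling & Heterogeneity (upper) & Heterogeneity (lower) & Requires\\
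\midrule
\citet{woo2023} & $\frac{H^{5/2}}{\sqrt{KT}}$ & $\kappa=0$ only & none & $\frac TE\gtrsim H(H+K)$\\[4pt]
\citet{wang2025} & $\frac{H^{5/2}}{\sqrt{KT}}$ & $\kappa H^3\frac ET$ & $H\frac ET$, constant $\lambda,\kappa$ & $\frac TE\gtrsim H(H+K)$\\[4pt]
This work & $\frac{H^{2}}{\sqrt{KT}}$ & $\min\{\kappa H^3,\sqrt{\kappa K}H^{5/2}\}\frac ET$ & same, nonincreasing $\lambda_t$ & nothing\\
\bottomrule
\end{tabular}
\caption{Error of synchronous federated Q-learning, without logarithms. Our complete rate, including saturation at large $E$ and a local noise term, is given by \eqref{eq:rates}.}\label{tab}
\end{table}

\section{Preliminary on Q-Learning}

{\bf Markov decision process.} An MDP $\langle\cS,\cA,P,\gamma,R\rangle$ has finite state and action sets, a discount factor $\gamma\in(0,1)$, and rewards $R\in[0,1]^{\cS\times\cA}$. We view $P$ as a matrix whose row $P(s,a)$ is the distribution of the next state, and we put $H=1/(1-\gamma)$. Inequalities between vectors, and scalar functions of vectors, are understood entrywise.

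{\bf Optimality and Q-learning.} The optimal Q-function is the unique solution of
\[
Q^*=R+\gamma PV^*,\qquad V^*(s)=\max_aQ^*(s,a).
\]
It satisfies $0\le Q^*\le H$. Q-learning \citep{watkins1992} repeatedly moves its estimate toward the right-hand side of this equation, with each row of $P$ replaced by one sampled transition.

\section{Federated Q-learning}

Agent $k\in[K]$ has the MDP $\langle\cS,\cA,P^k,\gamma,R\rangle$. From now on, $Q^*$ and $V^*$ refer to the averaged kernel $\bar P=\frac1K\sum_kP^k$. An instance has \emph{heterogeneity at most} $\kappa\in[0,2]$ if
\[
\|P^k(s,a)-\bar P(s,a)\|_1\le\kappa\qquad\text{for all }k,s,a.
\]
Equivalently, $P^k-\bar P$ has $\ell_\infty$ operator norm at most $\kappa$. This is the sense in which $\kappa$ is used in the proofs of \citet{wang2025}.

At iteration $t$, agent $k$ draws $s^k_t(s,a)\sim P^k(s,a)$ for every pair $(s,a)$. All draws are independent. Let $\tilde P^k_t$ be the zero-one transition matrix of these draws. A \emph{schedule} is a deterministic sequence $\lambda_0,\dots,\lambda_{T-1}\in[0,1]$. Starting from $Q^k_0=Q_0\in[0,H]^{\cS\times\cA}$, the algorithm computes
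\begin{equation}\label{eq:alg}
\begin{aligned}
Q^k_{t+1/2}&=(1-\lambda_t)Q^k_t+\lambda_t(R+\gamma\tilde P^k_tV^k_t),\qquad V^k_t(s)=\max_aQ^k_t(s,a),\\
Q^k_{t+1}&=\begin{cases}\frac1K\sum_jQ^j_{t+1/2}&\text{if $E$ divides $t+1$},\\ Q^k_{t+1/2}&\text{otherwise.}\end{cases}
\end{aligned}
\end{equation}
Write $\bar Q_t=\frac1K\sum_kQ^k_t$ and $\Delta_t=Q^*-\bar Q_t$. The output is $\bar Q_T$. Since $1+\gamma H=H$, all iterates stay in $[0,H]$, so $\linf{\Delta_t}\le H$ always.

A \emph{round} is a set of iterations $\{zE,\dots,(z+1)E-1\}$. The round containing $t$ starts at $\chi(t)=E\lfloor t/E\rfloor$. We call the iterations $\chi(t)\le i<t$ \emph{local at time} $t$.

\section{Main Results}

Let $h=\min\{\kappa H,\sqrt{\kappa KH}\}$ and $\tilde E=\min\{E,T/H\}$. Three quantities describe the rate:
\begin{equation}\label{eq:rates}
\ehet=\min\Big\{H,\frac{H^2h\tilde E}{T}\Big\},\quad
\estat=\min\Big\{H,\frac{H^2}{\sqrt{KT}}\Big\},\quad
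\eloc=\min\Big\{H,\frac{H^2(\sqrt{H\tilde E}+H)}{T}\Big\}.
\end{equation}
They come from heterogeneity, from noise that has been averaged across agents, and from noise that has not yet been averaged. Since $\min\{1,h\}=\min\{1,\kappa H\}$, the quantity $\ehet$ equals the minimum displayed in the abstract.

\subsection{Main Convergence Results}

For $0\le i<t$, define the weights
\[
w_{i,t}=\lambda_i\prod_{l=i+1}^{t-1}(1-\lambda_l),\qquad
w^{k,j}_{i,t}=\begin{cases}w_{i,t}/K&\text{if }i<\chi(t),\\ w_{i,t}\one\{j=k\}&\text{if }i\ge\chi(t).\end{cases}
\]
Here $w^{k,j}_{i,t}$ is the weight that $Q^k_t$ gives to iteration $i$ of agent $j$. With empty maxima equal to zero, put
\[
m_t=\max_{0\le i<t}w_{i,t},\qquad \tau_t=\sum_{i=\chi(t)}^{t-1}w_{i,t},\qquad \rho_t=\prod_{l<t}\Big(1-\frac{\lambda_l}H\Big).
\]
Note that $\tau_t\le\min\{1,(E-1)m_t\}$.

A \emph{barrier} is a deterministic sequence $u_0,\dots,u_T\in\mathbb R^\cS$. Given a barrier, define
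\[
Y_0=Q_0,\qquad Y_{t+1}=(1-\lambda_t)Y_t+\lambda_t(R+\gamma\bar Pu_t),\qquad
Z^k_t=\gamma\sum_{i<t}\sum_{j=1}^Kw^{k,j}_{i,t}(\tilde P^j_i-\bar P)u_i.
\]
The vector $Y_t$ is deterministic. Each entry of $Z^k_t$ is a sum of independent variables, and
\begin{equation}\label{eq:meanZ}
\Ex Z^k_t=\gamma\sum_{i=\chi(t)}^{t-1}w_{i,t}(P^k-\bar P)u_i,\qquad \sum_k\Ex Z^k_t=0.
\end{equation}
The first lemma drives both the upper and the lower bounds.

\begin{lemma}[Comparison]\label{lem:comp}
Fix a barrier.
\begin{enumerate}
\item[(i)] On the event that $\max_a(Y_t+Z^k_t)(s,a)\le u_t(s)$ for all $t<T$, $k$ and $s$, we have $Q^k_t\le Y_t+Z^k_t$ for all $t\le T$ and $k$. The same holds with both inequalities reversed.
\item[(ii)] If $\max_a(Y_t+\Ex Z^k_t)(s,a)\ge u_t(s)$ for all $t<T$, $k$ and $s$, then $\Ex Q^k_t\ge Y_t+\Ex Z^k_t$ for all $t\le T$ and $k$.
\end{enumerate}
\end{lemma}

Let $\sigma^2=\bar P(V^*)^2-(\bar PV^*)^2$ be the one-step variance of $V^*$. Bending $V^*$ slightly creates slack proportional to $\sigma^2$ in the Bellman equation, at every state-action pair.

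\begin{lemma}[Curvature]\label{lem:curv}
Let $0<\theta\le\frac1{2H}$, $\phi_+(x)=x-\theta x^2$ and $\phi_-(x)=x+\theta(H-x)^2$. Both functions are nondecreasing and $1$-Lipschitz on $[0,H]$, and
\[
\pm\big(R+\gamma\bar P\phi_\pm(V^*)-\phi_\pm(Q^*)\big)\le\theta H-\gamma\theta\sigma^2 .
\]
\end{lemma}

The same variance controls the noise and the heterogeneity drift. For $\delta\in(0,1)$, let $L=\log(8|\cS||\cA|KT/\delta)$.

\begin{lemma}[Perturbation]\label{lem:pert}
Suppose that each $u_t$ differs from $\phi(V^*)$ by a multiple of $\one$, where $\phi$ is $1$-Lipschitz on $[0,H]$. With probability at least $1-\delta/2$, for all $t\le T$ and $k$,
\[
\frac{|Z^k_t|}\gamma\le\Big(\sqrt{\frac{2m_tL}K}+\sqrt{2m_t\tau_tL}\Big)\sigma+\frac{m_tHL}K+2H\min\{m_tL,\tau_t\}+2\tau_t\min\{\kappa H,\sqrt{\kappa K}\,\sigma\}.
\]
\end{lemma}

For a sequence $x_0,\dots,x_T$, define
\[
\langle x\rangle=\frac1H\Big[x_T+\gamma\sum_{t<T}\lambda_tx_t\prod_{l=t+1}^{T-1}\Big(1-\frac{\lambda_l}H\Big)\Big].
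\]
This is a weighted sum with total weight $\langle1\rangle=1-\gamma\rho_T\le1$. Put $\bar\lambda=\langle m^2\rangle^{1/2}$ and $\bar\tau=\langle\tau^2\rangle^{1/2}$.

\begin{theorem}[Convergence]\label{thm:upper}
Consider any $K,E,T\ge1$, any schedule, and any instance with heterogeneity at most $\kappa$. With probability at least $1-\delta$,
\[
\linf{\Delta_T}\le\rho_T\linf{\Delta_0}+3Hh\bar\tau+4H^{3/2}\sqrt{\frac{\bar\lambda L}K}+3H^{3/2}\sqrt{\bar\lambda\bar\tau L}+2H^2\min\{\bar\lambda L,\bar\tau\}.
\]
For a constant stepsize $\lambda$, we have $\rho_T\le e^{-\lambda T/H}$, $\bar\lambda\le\lambda$ and $\bar\tau\le\min\{1,\lambda(E-1)\}$.
\end{theorem}

\begin{remark}[Comparison with \eqref{eq:old}]
The hypotheses of \eqref{eq:old} give $\bar\tau\le1/K$. The fourth term is then at most $3H^{3/2}\sqrt{\lambda L/K}$, and the fifth is at most $2H^2\min\{\lambda L,\sqrt{\lambda L/K}\}$. So for $\gamma\ge1/2$, Theorem~\ref{thm:upper} implies \eqref{eq:old} up to a numerical constant. It gains a factor $\sqrt H$ in the term of order $\sqrt\lambda$, and a factor $\max\{1,\sqrt{\kappa H/K}\}$ in the heterogeneity term. When $E=1$, only the first and third terms remain.
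\end{remark}

\begin{corollary}[Rate and sample complexity]\label{cor:rate}
Let $\lambda_t=3H/(t+3H)$. With probability at least $1-\delta$,
\[
\linf{\Delta_T}\le36\,\ehet+14\sqrt L\,\estat+36L\,\eloc .
\]
In particular, the error is at most $\epsilon$ once the number of samples per agent and state-action pair satisfies
\[
T\ge C\Big(\frac{\min\{\kappa H^3,\sqrt{\kappa K}H^{5/2}\}E}{\epsilon}+\frac{H^4L}{K\epsilon^2}+\frac{H^{5/2}\sqrt{E+H}\,L}{\epsilon}\Big).
\]
\end{corollary}

This schedule does not depend on $T,E,K$ or $\kappa$. By Theorem~\ref{thm:upper}, the constant stepsize $\min\{1,(H/T)\log T\}$ gives the same rate up to a further logarithmic factor.

\subsection{On the Exact Cost of Local Updates in Heterogeneous Environments}\label{sec:lower}

In this subsection and the next, we assume
\begin{equation}\label{eq:setting}
H\ge4,\qquad K\ge2,\qquad E\ge2,\qquad N:=T/E\in\mathbb N,\qquad \kappa\in[0,2],\qquad Q_0=0.
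\end{equation}
An \emph{averaged output} $\hat Q$ is a convex combination of $\bar Q_0,\dots,\bar Q_T$ with deterministic weights. The last iterate is one example.

\begin{theorem}[Lower bound]\label{thm:lower}
Assume \eqref{eq:setting}. Each of the following instances has heterogeneity at most $\kappa$, and its bound holds for every nonincreasing schedule and every averaged output.
\begin{enumerate}
\item[(a)] There is an instance, depending only on $(\gamma,K,\kappa)$, with $K$ actions and $O(1+\sqrt{\kappa H/K})$ states, on which
\[
\Ex\linf{Q^*-\hat Q}\ge c\,\ehet .
\]
For $\kappa=2$, the same bound holds on an instance with one action, deterministic transitions and $O(K+\sqrt{KH})$ states.
\item[(b)] There is an instance, depending only on $(\gamma,K,\kappa,T)$, with $O(K+H^2\log(HKT))$ actions and $O(\sqrt H)$ states, on which
\[
\Ex\linf{Q^*-\hat Q}\ge c\,(\ehet+\estat+\eloc).
\]
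\end{enumerate}
\end{theorem}

{\bf Proof Sketch.} The full proof is in Appendix~\ref{app:lower}. For (a), take states $0,\dots,n$ with reward $s/n$ and absorbing endpoints. Under action $k$, agent $k$ moves up with probability $\kappa/2$, agent $k+1$ moves down with probability $\kappa/2$, and the other agents stay. The averaged environment is a symmetric walk, so all actions are optimal and $V^*(s)=Hs/n$.

Between synchronizations, agent $k$ overestimates action $k$ by about $\tau_t\kappa H/n$. For a fixed action, these deviations cancel across agents. They do not cancel in the values $V^k_t$, because each agent maximizes over its own table. The bias accumulates over $H$ transitions if the walk survives that long, which holds for $n\asymp1+\sqrt{\kappa H/K}$. With this choice, $\kappa H/n\asymp h$. To forget $Q_0$, the stepsizes must sum to order $H$. For nonincreasing stepsizes this forces $\tau_t\gtrsim\min\{1,H/N\}$ at typical times, and the resulting bias is of order $\ehet$. Part (b) adds two homogeneous walks in which noise causes the overestimation.

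\begin{corollary}[Communication cost]\label{cor:rounds}
Assume \eqref{eq:setting} and $0<\epsilon\le c\min\{H,\kappa H^2\}$. Allow any nonincreasing schedule and arbitrarily large $E$. The number of rounds needed for expected error $\epsilon$ is, in the worst case over instances,
\[
\Theta\Big(\frac{\min\{\kappa H^3,\sqrt{\kappa K}H^{5/2}\}}{\epsilon}\Big).
\]
\end{corollary}

\subsection{Arbitrary Time-varying Stepsizes}

Theorem~\ref{thm:lower} shows that decaying stepsizes improve on a tuned constant stepsize by at most logarithmic factors in the worst case. A general schedule has another option: it can use one iteration per round and set the other stepsizes to zero. This removes the drift and discards most of the samples. It is the analogue of the thumb-twiddling baseline of \citet{woodworth2020}. The next theorem shows that switching to this option halfway through is essentially the only possible gain. Two-phase schedules of a different form were explored experimentally by \citet{wang2025}.

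Let $\edr=\ehet+\eloc$. For $b>0$, define
\[
\mathcal R(b)=\estat+\min\Big\{\edr,\frac{H^2}{\sqrt{KN}}\Big\}+e^{-bN/H}\edr .
\]

\begin{theorem}[Arbitrary schedules]\label{thm:any}
Assume \eqref{eq:setting}. On the instance of Theorem~\ref{thm:lower}(b), every schedule and every averaged output satisfy
\[
\Ex\linf{Q^*-\hat Q}\ge c\,\mathcal R(40).
\]
Conversely, there is a schedule depending only on $(\gamma,K,\kappa,E,T)$ with the following guarantee. On every instance with heterogeneity at most $\kappa$, we have $\linf{\Delta_T}\le CL\,\mathcal R(1/3)$ with probability at least $1-\delta$.
\end{theorem}

The two bounds differ only by the factor $CL$ and the constant in the exponent. The exponential term is at most $2\estat$ once $N\ge3H\log(KT)$.

\begin{remark}[Scope]
The lower bounds concern algorithm \eqref{eq:alg} with deterministic stepsizes shared by all agents. They do not apply to methods with minibatches, variance reduction or control variates. They are also worst-case over the sizes of $\cS$ and $\cA$, which enter the upper bounds only through $L$. We do not determine the sharp rate for a prescribed number of states or actions.
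\end{remark}

\appendix
\begin{center}\Large Appendices\end{center}

\section{Proof of Lemma \ref{lem:comp}}

The local update of agent $k$ at iteration $t$ multiplies all existing weights by $1-\lambda_t$ and gives weight $\lambda_t$ to the new term. Averaging replaces $\one\{j=k\}$ by $1/K$. So, by induction,
\begin{equation}\label{eq:unroll}
Q^k_t=\prod_{l<t}(1-\lambda_l)\,Q_0+\sum_{i<t}\sum_jw^{k,j}_{i,t}\big(R+\gamma\tilde P^j_iV^j_i\big),
\end{equation}
and the coefficients sum to one. Since $\sum_jw^{k,j}_{i,t}=w_{i,t}$, replacing every $V^j_i$ by $u_i$ turns the right-hand side into $Y_t+Z^k_t$.

For (i), we use induction on $t$. Equality holds at $t=0$. Suppose $Q^j_i\le Y_i+Z^j_i$ for all $i<t$ and all $j$. Maximizing over actions gives $V^j_i\le u_i$. The weights and matrices in \eqref{eq:unroll} are nonnegative, so $Q^k_t\le Y_t+Z^k_t$. The reversed statement has the same proof.

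For (ii), take expectations in \eqref{eq:unroll}. The matrix $\tilde P^j_i$ is independent of $V^j_i$, so $\Ex[\tilde P^j_iV^j_i]=P^j\Ex V^j_i$. The induction hypothesis gives $\Ex V^j_i(s)\ge\max_a\Ex Q^j_i(s,a)\ge u_i(s)$ for $i<t$, and the claim follows at time $t$. \qed

\section{Proof of Lemma \ref{lem:curv}}

Both derivatives lie in $[0,1]$ on $[0,H]$. Write $\phi_\pm(x)=x\mp\theta(x-x_\pm)^2$, where $x_+=0$ and $x_-=H$. Fix $(s,a)$ and let $y=\bar P(s,a)V^*$ and $q=Q^*(s,a)$. At $(s,a)$, the left-hand side of the claimed inequality equals
\[
\theta\big[(q-x_\pm)^2-\gamma(y-x_\pm)^2\big]-\gamma\theta\sigma^2(s,a).
\]
Now $q=(1-\gamma)HR(s,a)+\gamma y$, and $HR(s,a)\in[0,H]$. By convexity of the square, the bracket is at most $(1-\gamma)H^2=H$. \qed

\section{Proof of Lemma \ref{lem:pert}}

We use Bernstein's inequality in the following form. Suppose independent centered variables are bounded by $b$ in absolute value and have total variance at most $v$. Then their sum exceeds $\sqrt{2vL}+bL$ in absolute value with probability at most $2e^{-L}$.

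We have $Z^k_0=0$. Fix $t\ge1$, $k$ and $(s,a)$, and drop $(s,a)$ from the notation. Let $f=\phi(V^*)-(\bar P\phi(V^*))\one$. Then $\bar Pf=0$, and the values of $f$ lie in an interval of length $H$ that contains zero. A $1$-Lipschitz map does not increase variance, so $\bar Pf^2\le\sigma^2$. Since $\sum_jP^jf=0$,
\[
\frac{Z^k_t}\gamma=\underbrace{\sum_{i<\chi(t)}\sum_j\frac{w_{i,t}}K\big(f(s^j_i)-P^jf\big)}_{\rm(I)}+\underbrace{\tau_t(P^k-\bar P)f}_{\rm(II)}+\underbrace{\sum_{i=\chi(t)}^{t-1}w_{i,t}\big(f(s^k_i)-P^kf\big)}_{\rm(III)}.
\]

{\bf Bounding (I).} Each summand is bounded by $m_tH/K$. The total variance is at most $K^{-2}\sum_iw_{i,t}^2\sum_jP^jf^2\le m_t\sigma^2/K$. So, except with probability $2e^{-L}$,
\[
|{\rm(I)}|\le\sigma\sqrt{2m_tL/K}+m_tHL/K .
\]

{\bf Bounding (II).} Let $\zeta^2=\sum_{s'}|P^k(s')-\bar P(s')|f(s')^2$. From $0\le P^k\le K\bar P$ we get $|P^k-\bar P|\le K\bar P$. Hence $\zeta^2\le\min\{\kappa H^2,K\sigma^2\}$. By Cauchy--Schwarz,
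\[
|{\rm(II)}|\le\tau_t\sqrt\kappa\,\zeta\le\tau_t\min\{\kappa H,\sqrt{\kappa K}\,\sigma\}.
\]

{\bf Bounding (III).} Let $\ell=\min\{m_tL,\tau_t\}$. Each summand is bounded by $m_tH$, and the total variance is at most $m_t\tau_tP^kf^2\le m_t\tau_t(\sigma^2+\zeta^2)$. So, except with probability $2e^{-L}$,
\[
|{\rm(III)}|\le\sqrt{2\ell\tau_t}\,(\sigma+\zeta)+\ell H.
\]
If $\ell=m_tL$, this is Bernstein's inequality. If $\ell=\tau_t$, it follows from the deterministic bound $|{\rm(III)}|\le\tau_tH$. Moreover, $\zeta\le\sqrt\kappa H$ gives
\[
\sqrt{2\ell\tau_t}\,\zeta\le\sqrt{2(\ell H)(\tau_t\sqrt\kappa\,\zeta)}\le\ell H+\tau_t\sqrt\kappa\,\zeta .
\]
Adding the three bounds gives the stated inequality. The total failure probability is at most $4|\cS||\cA|KTe^{-L}=\delta/2$. \qed

\section{Proof of Theorem \ref{thm:upper}}

Let $\iota=\one\{K\le\kappa H\}$, so that $h=\iota\sqrt{\kappa KH}+(1-\iota)\kappa H$. Define
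\begin{align*}
\alpha_t&=\sqrt{2m_tL/K}+\sqrt{2m_t\tau_tL}+2\iota\sqrt{\kappa K}\,\tau_t,\\
b_t&=m_tHL/K+2H\min\{m_tL,\tau_t\}+2(1-\iota)\kappa H\tau_t,
\end{align*}
and let $\bar\alpha=\langle\alpha^2\rangle^{1/2}$. We first show that, with probability at least $1-\delta$,
\begin{equation}\label{eq:master}
\linf{\Delta_T}\le\rho_T\linf{\Delta_0}+\tfrac32H^{3/2}\bar\alpha+H\langle b\rangle .
\end{equation}
If $\bar\alpha=0$, then $m_T=0$, so all stepsizes vanish and \eqref{eq:master} holds. If $\bar\alpha\sqrt H>1$, it follows from $\linf{\Delta_T}\le H$. Otherwise set $\theta=\bar\alpha/(2\sqrt H)\in(0,\frac1{2H}]$.

{\bf The barriers.} Let $g_t=\alpha_t^2/(4\theta)+b_t$, and define
\[
d_0=\linf{\Delta_0}+2\theta H^2,\qquad d_{t+1}=(1-\lambda_t/H)d_t+\lambda_t(\theta H+\gamma g_t).
\]
For each sign, take the barrier $u_t=\phi_\pm(V^*)\pm(d_t+g_t)\one$, with its own $Y_t$ and $Z^k_t$. We claim that
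\begin{equation}\label{eq:Ybound}
\pm\big(Y_t-\phi_\pm(Q^*)\big)\le d_t-\gamma\theta\sigma^2 .
\end{equation}
At $t=0$, this follows from $|\phi_\pm(Q^*)-Q^*|\le\theta H^2$ and $\sigma^2\le H^2$. If it holds at time $t$, then Lemma~\ref{lem:curv} bounds the left-hand side at time $t+1$ by
\[
(1-\lambda_t)(d_t-\gamma\theta\sigma^2)+\lambda_t\big(\theta H-\gamma\theta\sigma^2+\gamma(d_t+g_t)\big)=d_{t+1}-\gamma\theta\sigma^2 .
\]

{\bf Absorbing the perturbation.} Apply Lemma~\ref{lem:pert} to both barriers. With probability at least $1-\delta$, both satisfy
\[
|Z^k_t|\le\gamma(\alpha_t\sigma+b_t)\le\gamma\theta\sigma^2+g_t\qquad\text{for all }t,k.
\]
Together with \eqref{eq:Ybound}, this gives $\pm(Y_t+Z^k_t-\phi_\pm(Q^*))\le d_t+g_t$. Since $\phi_\pm$ is nondecreasing, $\max_a\phi_\pm(Q^*(s,a))=\phi_\pm(V^*(s))$. So Lemma~\ref{lem:comp}(i) applies to the upper barrier, and its reversed form applies to the lower one. As $\phi_+(x)\le x\le\phi_-(x)$, we obtain, for every $k$,
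\[
\linf{Q^k_T-Q^*}\le d_T+g_T=\rho_Td_0+(1-\rho_T)\theta H^2+H\langle g\rangle
\le\rho_T\linf{\Delta_0}+2\theta H^2+\frac{H\bar\alpha^2}{4\theta}+H\langle b\rangle .
\]
Substituting $\theta$ and averaging over $k$ proves \eqref{eq:master}.

{\bf Simplifying.} Minkowski's inequality, Cauchy--Schwarz and $\langle1\rangle\le1$ give
\begin{align*}
\bar\alpha&\le\sqrt{2\bar\lambda L/K}+\sqrt{2\bar\lambda\bar\tau L}+2\iota\sqrt{\kappa K}\,\bar\tau,\\
\langle b\rangle&\le\bar\lambda HL/K+2H\min\{\bar\lambda L,\bar\tau\}+2(1-\iota)\kappa H\bar\tau .
\end{align*}
If $\bar\lambda HL/K>1$, the bound in the theorem exceeds $H$ and holds trivially. Otherwise $\bar\lambda H^2L/K\le H^{3/2}\sqrt{\bar\lambda L/K}$, and the theorem follows from \eqref{eq:master} because $\frac32\sqrt2\le3$. For a constant stepsize, use $m_t\le\lambda$ and $\tau_t\le\min\{1,\lambda(E-1)\}$. \qed

\section{Proof of Corollary \ref{cor:rate}}

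Let $x_t=t+3H$, so that $x_{t+1}\le\frac43x_t$. We have $\lambda_{i-1}(1-\lambda_i)=\lambda_i\,i/x_{i-1}\le\lambda_i$. Hence $w_{i,t}$ is nondecreasing in $i$, and $m_t=\lambda_{t-1}\le4H/x_t$ for $t\ge1$. By Bernoulli's inequality, $1-\lambda_l/H=1-3/x_l\le(x_l/x_{l+1})^3$. Therefore $\rho_T\le(x_0/x_T)^3\le3H/T$, and
\[
\bar\lambda^2\le(1-\gamma)\frac{16H^2}{x_T^2}+\gamma\sum_{t<T}\frac3{x_t}\cdot\frac{16H^2}{x_t^2}\cdot\frac{x_{t+1}^3}{x_T^3}\le\frac{64}9\cdot\frac{16H^2}{x_T^2}\le\Big(\frac{12H}T\Big)^2 .
\]
It follows that $\bar\tau\le\min\{1,E\bar\lambda\}\le12H\tilde E/T$. Theorem~\ref{thm:upper} now gives
\[
\linf{\Delta_T}\le\frac{3H^2}T+\frac{36H^2h\tilde E}T+14H^2\sqrt{\frac L{KT}}+\frac{36H^2\sqrt{H\tilde EL}}T+\frac{24H^3L}T .
\]
Combining this with $\linf{\Delta_T}\le H$ and $L\ge1$ proves the error bound. The sample complexity follows from $\tilde E\le E$. \qed

\section{Proof of Theorem \ref{thm:lower} and Corollary \ref{cor:rounds}}\label{app:lower}

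Assume \eqref{eq:setting}, so that $\gamma\ge3/4$, and put $\eta=2/H\le1/2$. The schedule is arbitrary unless stated otherwise. Define
\[
v_t=\frac1K\sum_{i<\chi(t)}w_{i,t}^2+\sum_{i=\chi(t)}^{t-1}w_{i,t}^2,\qquad
\mu_t=\max_{\chi(t)\le i<t}w_{i,t},\qquad
B_t=h\tau_t+\sqrt{Hv_t}+H\mu_t .
\]
Note that $v_t=\sum_{i,j}(w^{k,j}_{i,t})^2$ for every $k$. For a nonnegative sequence $x=(x_t)$, let
\[
D[x]=\sum_{t<T}\lambda_t\min\{1,x_t\}\prod_{l=t+1}^{T-1}(1-\eta\lambda_l),\qquad \Phi[x]=H\rho_T+D[x].
\]
We first build instances whose error is of order at least $\Phi[h\tau]$ or $\Phi[B]$. We then bound these two quantities over all schedules.

\subsection{A barrier for symmetric walks}

For $p\in[0,\frac12]$, let $n$ be the smallest positive even integer with $n\ge\pi\sqrt{pH}$. Then $n\le2+\pi\sqrt{pH}\le4\sqrt H$. A \emph{$p$-walk} is an instance with the following properties.
\begin{itemize}
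\item The states are $0,\dots,n$, and $R(s,a)=s/n$.
\item The states $0$ and $n$ are absorbing for every agent.
\item Under $\bar P$ and any action, an interior state $s$ moves to each of $s\pm1$ with probability $p$, and otherwise stays.
\end{itemize}
The Bellman equation gives $Q^*(s,a)=V^*(s)=Hs/n$. At the top state the algorithm is deterministic, and
\begin{equation}\label{eq:top}
\Delta_T(n,a)=H\rho_T .
\end{equation}
Let $\psi(s)=\sin(\pi s/n)$. Since $2p(1-\cos(\pi/n))\le p\pi^2/n^2\le1/H$,
\begin{equation}\label{eq:eig}
\gamma\bar P(s,a)\psi=\gamma\big(1-2p(1-\cos(\pi/n))\big)\psi(s)\ge\gamma^2\psi(s)\ge(1-\eta)\psi(s).
\end{equation}

Given a nonnegative deterministic sequence $x$, set $\beta_t=\frac1{32}\min\{1,x_t\}$ and
\[
d_0=0,\qquad d_{t+1}=(1-\eta\lambda_t)d_t+(1-\eta)\lambda_t\beta_t,\qquad u_t=V^*-H\rho_t\one+(d_t+\beta_t)\psi .
\]
Then $d_T\ge D[x]/64$. By induction, $0\le d_t\le(1-\eta)/(32\eta)$, so $d_t+\beta_t\le H/64$. As $\psi$ is $(\pi/n)$-Lipschitz,
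\begin{equation}\label{eq:slope}
u_t(s+1)-u_t(s)\ge\frac H{2n},\qquad u_t(n)-u_t(0)=H,\qquad u_t\le H .
\end{equation}
We also have
\begin{equation}\label{eq:Ylow}
Y_t(s,a)\ge V^*(s)-H\rho_t+d_t\psi(s)=u_t(s)-\beta_t\psi(s).
\end{equation}
At $t=0$, this says $0\ge V^*(s)-H$. For the induction step, \eqref{eq:eig} gives
\[
(R+\gamma\bar Pu_t)(s,a)\ge V^*(s)-\gamma H\rho_t+(1-\eta)(d_t+\beta_t)\psi(s).
\]
Adding $\lambda_t$ times this inequality to $1-\lambda_t$ times \eqref{eq:Ylow} gives \eqref{eq:Ylow} at time $t+1$.

At the endpoints, $Z^k_t$ and $\psi$ vanish. So Lemma~\ref{lem:comp}, together with \eqref{eq:meanZ}, \eqref{eq:Ylow} and $\psi(n/2)=1$, gives two criteria.
\begin{enumerate}
\item[(C1)] If $\max_a\Ex Z^k_t(s,a)\ge\beta_t$ for all $t<T$, $k$ and interior $s$, then
\[
-\Ex\Delta_T(n/2,1)\ge D[x]/64-H\rho_T .
\]
\item[(C2)] If, with probability at least $1-\delta_0$, we have $\max_aZ^k_t(s,a)\ge\beta_t$ for all $t<T$, $k$ and interior $s$, then
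\[
-\Ex\Delta_T(n/2,1)\ge D[x]/64-H\rho_T-\delta_0H .
\]
\end{enumerate}
To see (C2), let $W=Y_T+\frac1K\sum_kZ^k_T$, so that $\Ex W=Y_T$. On the good event, $\bar Q_T\ge W$. Off it, $\bar Q_T\ge0\ge W-H$, because $W$ is a convex combination of $Q_0$ and the vectors $R+\gamma\tilde P^j_iu_i\le H$.

\subsection{Three walks}

Let the actions be $1,\dots,A$, with $A\ge K$.

{\bf Walk 1: heterogeneity.} Read agent indices modulo $K$. At an interior state under action $a$, agent $a$ moves up with probability $\kappa/2$, and agent $a+1$ moves down with probability $\kappa/2$. In all other cases the state does not change. This is a $p$-walk with $p=\kappa/(2K)$. The $\ell_1$ distance to $\bar P(s,a)$ is $\kappa(1-1/K)$ for the two moving agents and $2\kappa/K$ for the others. So the heterogeneity is at most $\kappa$.

We have $n\le5\max\{1,\sqrt{\kappa H/K}\}$, so $\kappa H/n\ge h/5$. For agent $k$ and action $k$, \eqref{eq:slope} gives
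\[
(P^k-\bar P)(s,k)\,u_i=\Big(\frac\kappa2-p\Big)\big(u_i(s+1)-u_i(s)\big)+p\big(u_i(s)-u_i(s-1)\big)\ge\frac{\kappa H}{4n}\ge\frac h{20}.
\]
By \eqref{eq:meanZ}, $\Ex Z^k_t(s,k)\ge\frac3{80}h\tau_t$. Thus (C1) applies with $x_t=h\tau_t$.

{\bf Walk 2: frequent small moves.} All agents have the same kernel, with $p=1/2$. At an interior state,
\[
Z^k_t(s,a)=\gamma\sum_{i,j}w^{k,j}_{i,t}\,\frac{u_i(s+1)-u_i(s-1)}2\,\xi^j_i,
\]
where the $\xi^j_i$ are independent uniform signs. Call this sum $Z$. By \eqref{eq:slope} and $n\le4\sqrt H$, we have $\Ex Z^2\ge(3/32)^2Hv_t$. Also $\Ex Z^4\le3(\Ex Z^2)^2$. The Paley--Zygmund inequality gives $\Pr(Z^2\ge\frac14\Ex Z^2)\ge\frac3{16}$. By symmetry,
\begin{equation}\label{eq:w2}
\Pr\Big(Z^k_t(s,a)\ge\tfrac3{64}\sqrt{Hv_t}\Big)\ge\tfrac3{32}.
\end{equation}
For this walk we take $x_t=\sqrt{Hv_t}$.

{\bf Walk 3: rare large moves.} All agents have the same kernel, with $p=1/(4H)$, so $n=2$. We have $Z^k_t(1,a)=\gamma\sum_{i,j}w^{k,j}_{i,t}X^j_i$, where the variables
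\[
X^j_i=u_i(s^j_i(1,a))-\bar P(1,a)u_i
\]
are independent, centered and bounded by $H$. With probability $p$ the sample is state $2$. In that case \eqref{eq:slope} gives $X^j_i\ge(1-2p)H/4+pH\ge H/4$. Hence $\Ex(X^j_i)^2\ge H/64$, and
\[
\Ex(X^j_i)^4\le H^2\,\Ex(X^j_i)^2\le64H\big(\Ex(X^j_i)^2\big)^2 .
\]
Since $64H\ge3$, every linear combination $S$ of these variables satisfies $\Ex S^4\le64H(\Ex S^2)^2$. If $S$ is not identically zero, H\"older's inequality and $\Ex S=0$ give
\[
\frac{(\Ex S^2)^{3/2}}{(\Ex S^4)^{1/2}}\le\Ex|S|=2\,\Ex\max\{S,0\}\le2\sqrt{\Ex S^2\cdot\Pr(S\ge0)} .
\]
So $\Pr(S\ge0)\ge1/(256H)$ in all cases.

If $\mu_t>0$, choose a local iteration $i$ with $w_{i,t}=\mu_t$. Require that $s^k_i(1,a)=2$, and that the other terms of $Z^k_t(1,a)$ have a nonnegative sum. These two events are independent. If $\mu_t=0$, require only that the whole sum is nonnegative. In both cases,
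\begin{equation}\label{eq:w3}
\Pr\Big(Z^k_t(1,a)\ge\tfrac3{16}H\mu_t\Big)\ge(32H)^{-2}.
\end{equation}
For this walk we take $x_t=H\mu_t$.

{\bf Combining the walks.} The barriers are deterministic, so the variables $Z^k_t(s,a)$ are independent across $a$. By \eqref{eq:w2}, \eqref{eq:w3} and a union bound, (C2) applies to each of Walks 2 and 3 with
\[
\delta_0=4\sqrt H\,KT\exp\big(-A/(32H)^2\big).
\]
Take the disjoint union of the three walks. The algorithm acts on each of them separately. Let $y_1,y_2,y_3$ be their midpoints, and let $z$ be the top state of Walk 1. Define the linear functionals
\[
\Lambda_1(\Delta)=2\Delta(z,1)-\Delta(y_1,1),\qquad \Lambda(\Delta)=4\Delta(z,1)-\sum_{j=1}^3\Delta(y_j,1).
\]
Both are bounded by $7\linf\Delta$, and $\Lambda_1$ involves only Walk 1. By \eqref{eq:top}, (C1), (C2) and the subadditivity of $\min\{1,\cdot\}$,
\begin{equation}\label{eq:functional}
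\Ex\Lambda_1(\Delta_T)\ge\frac{\Phi[h\tau]}{64},\qquad \Ex\Lambda(\Delta_T)\ge\frac{\Phi[B]}{64}-2\delta_0H .
\end{equation}

\subsection{A bound over all schedules}

\begin{lemma}\label{lem:sched}
Every schedule satisfies $\Phi[B]\ge c\,\mathcal R(40)$. Every nonincreasing schedule also satisfies $\Phi[h\tau]\ge c\,\ehet$ and $\Phi[B]\ge c\,\edr$.
\end{lemma}

\begin{proof}
The \emph{mass} of a set of iterations is the sum of its stepsizes. We repeatedly use $1-y\ge4^{-y}$ for $y\in[0,\frac12]$. Fix an integer $M\ge H$, and put $\omega=4^{-14M/H}$.

{\bf Step 1: blocks.} If the total mass is below $7M$, then
\begin{equation}\label{eq:smallmass}
\Phi[x]\ge H\rho_T\ge\omega H\qquad\text{for every }x.
\end{equation}
Otherwise, move backward from iteration $T-1$ and cut off $M$ consecutive blocks. Each block consists of an interval $J$ with mass in $[4,5)$, followed in time by an interval $J'$ with mass in $[1,2)$. This is possible because all stepsizes are at most one. The blocks have total mass below $7M$, so
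\begin{equation}\label{eq:blocks}
\Phi[x]\ge\omega\sum_{\text{blocks}}\ \sum_{t\in J\cup J'}\lambda_t\min\{1,x_t\}.
\end{equation}
We call the inner sum the \emph{contribution} of the block. Unless stated otherwise, $x=B$.

Let $r$ be the number of rounds that meet $J$. Summed over blocks, $|J|$ totals at most $T$ and $r-1$ totals at most $N$. By Markov's inequality, at least $M/2\ge H/2$ blocks satisfy
\[
|J|\le4T/M\qquad\text{and}\qquad r\le1+4N/M .
\]
Call these blocks \emph{good}, and fix one of them.

{\bf Step 2: variance on $J'$.} We claim that
\begin{equation}\label{eq:var}
Kv_t\ge\sum_{i<t}w_{i,t}^2\ge c\sum_{i\in J}\lambda_i^2\qquad\text{for all }t\in J'.
\end{equation}
If all stepsizes in the block before $t$ are at most $\frac12$, then $w_{i,t}\ge4^{-7}\lambda_i$ for all $i\in J$. Otherwise, let $i<t$ be the last iteration with $\lambda_i>\frac12$. Then $w_{i,t}\ge4^{-7}/2$, which suffices because $\sum_{l\in J}\lambda_l^2\le5$. This proves \eqref{eq:var}.

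By Cauchy--Schwarz, $\sum_{i\in J}\lambda_i^2\ge16/|J|\ge4H/T$. Hence $B_t\ge cH/\sqrt{KT}$ on $J'$, and every good block contributes at least $c\,\estat/H$.

{\bf Step 3: drift on $J$.} Split $J$ into its $r$ intersections with rounds, called \emph{pieces}. The \emph{age} of $t\in J$ is the mass of the earlier iterations in its piece. Let $\nu=1/(2r)$, and call $t$ \emph{old} if its age is at least $\nu$.

Let $t$ be old. The earlier iterations in its piece are local at time $t$, and there are at most $\min\{E,|J|\}\le4\tilde E$ of them. Since $r\le5\max\{1,N/H\}=5T/(H\tilde E)$, their weights $w_{i,t}$ sum to
\[
1-\prod_i(1-\lambda_i)\ge1-e^{-\nu}\ge\frac\nu2\ge\frac{H\tilde E}{20T}.
\]
Consequently,
\[
\tau_t\ge\frac{H\tilde E}{20T},\qquad \sqrt{v_t}\ge\frac{H\sqrt{\tilde E}}{40T},\qquad \mu_t\ge\frac H{80T}.
\]
Call the block \emph{spread} if its old iterations have mass at least $\frac12$. A good spread block contributes at least $c\,\edr/H$. For $x=h\tau$, it contributes at least $c\,\ehet/H$.

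{\bf Step 4: blocks that are not spread.} In each piece, the iterations that are not old form a nonempty initial segment. Call the last of them the \emph{pivot}. The iterations before the pivots have total mass below $r\nu=\frac12$. So, if the block is not spread, its $r$ pivots have mass greater than $3$.

This forces $r\ge4$, and then $r\le\frac43(r-1)\le6N/H$. By Cauchy--Schwarz, $\sum_{i\in J}\lambda_i^2\ge9/r\ge H/N$. By \eqref{eq:var}, a good block that is not spread contributes at least $c\min\{1,H/\sqrt{KN}\}$.

If $M\ge2N$, then every good block has $r\le3$, so it is spread.

{\bf Step 5: nonincreasing schedules.} For these schedules, every good block is spread. Suppose one is not. The pivots with $\lambda_t<\nu$ have mass at most $\frac12$. The pivots among the first two iterations of $J$ have mass at most $2$.

Any other pivot $t$ has $t-2,t-1\in J$ and $\lambda_{t-2}\ge\lambda_{t-1}\ge\lambda_t\ge\nu$. Since $t$ is not old, it must start a round. Since $E\ge2$, the iterations $t-2$ and $t-1$ lie in the same piece, so $t-1$ is old. The mass of these pivots is therefore at most the mass of the old iterations, which is below $\frac12$. So all pivots together have mass below $3$, contradicting Step 4.

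{\bf Step 6: summing.} Take $M=\lceil H\rceil$, so that $\omega\ge c$. Either \eqref{eq:smallmass} holds, or we sum \eqref{eq:blocks} over the good blocks. Since $\estat\le H$ and $\edr\le2H$, Steps 2--4 give in both cases
\[
\Phi[B]\ge c\,\estat\qquad\text{and}\qquad\Phi[B]\ge c\min\{\edr,H^2/\sqrt{KN}\}.
\]
For nonincreasing schedules, Steps 3 and 5 likewise give $\Phi[h\tau]\ge c\,\ehet$ and $\Phi[B]\ge c\,\edr$.

Finally, take $M=\lceil H\rceil+2N$. Then $\omega\ge c\,4^{-28N/H}\ge c\,e^{-40N/H}$, and every good block is spread. Hence $\Phi[B]\ge c\,e^{-40N/H}\edr$ for every schedule. Averaging the three bounds that hold for every schedule gives $\Phi[B]\ge c\,\mathcal R(40)$.
\end{proof}

\subsection{Completing the proofs}

Lemma~\ref{lem:sched} gives $\Phi[B]\ge c\,\estat\ge cH/\sqrt{KT}$ for every schedule. Take $A=K+\lceil C_0H^2\log(HKT)\rceil$, where $C_0$ is a large numerical constant. Then $2\delta_0H\le\Phi[B]/128$, and \eqref{eq:functional} yields
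\begin{equation}\label{eq:final}
\Ex\Lambda(\Delta_T)\ge\Phi[B]/128\qquad\text{for every schedule.}
\end{equation}

{\bf Averaged outputs.} Fix $t\le T$ and replace $\lambda_t,\dots,\lambda_{T-1}$ by zero. The output of this truncated schedule is $\bar Q_t$, and truncation keeps a nonincreasing schedule nonincreasing. So the lower bounds that Lemma~\ref{lem:sched} gives for $\Ex\Lambda(\Delta_T)$ and $\Ex\Lambda_1(\Delta_T)$ hold for every $\Delta_t$. By linearity, they hold for $Q^*-\hat Q$.

{\bf Theorem~\ref{thm:lower}.} Part (b) now follows from \eqref{eq:final} and Lemma~\ref{lem:sched}. For part (a), use Walk 1 alone with $A=K$, and combine the first inequality of \eqref{eq:functional} with Lemma~\ref{lem:sched}.

For the one-action statement, take Walk 1 with $\kappa=2$ and $A=K$. Its transitions are deterministic. Form a one-action instance whose states are the pairs $(s,a)$, with reward $s/n$. Agent $k$ moves from $(s,a)$ to $(s',k)$, where $s'$ is its next state in Walk 1. The heterogeneity is at most $2$, and the value function of the averaged instance is again $Hs/n$.

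On this instance, the algorithm is \eqref{eq:alg} on Walk 1 with $V^k_t(s)$ replaced by $Q^k_t(s,k)$. Lemma~\ref{lem:comp}(ii) and its proof remain valid when the maximum over $a$ is replaced by evaluation at $a=k$. This is the action at which we verified (C1), so the same bound follows. \qed

{\bf Corollary~\ref{cor:rounds}.} We have $\ehet=\min\{H,\kappa H^2,H^2h/N\}$. For $\epsilon$ in the stated range, Theorem~\ref{thm:lower}(a) therefore forces $N\ge cH^2h/\epsilon$, for every $E\ge2$.

Conversely, fix an instance and take $N=\lceil72H^2h/\epsilon\rceil$, so that $36\,\ehet\le\epsilon/2$. Apply Corollary~\ref{cor:rate} with $\delta=1/T$ and let $E\to\infty$. The other two terms tend to zero, and so does the contribution $\delta H$ of the failure event. \qed

\section{Proof of Theorem \ref{thm:any}}

The lower bound follows from \eqref{eq:final}, Lemma~\ref{lem:sched}, and the argument for averaged outputs above.

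For the upper bound, suppose first that $N=1$ or $\edr\le H^2/\sqrt{KN}$. Then $\mathcal R(1/3)\ge c(\estat+\edr)$, and the schedule of Corollary~\ref{cor:rate} suffices. Otherwise we use two phases, each with failure probability $\delta/2$.

{\bf Phase 1.} Run the schedule of Corollary~\ref{cor:rate} for $\lceil N/2\rceil$ rounds, that is, for $T_1\ge T/2$ iterations. Replacing $T$ by $T_1$ at most doubles each quantity in \eqref{eq:rates}. So $\linf{\Delta_{T_1}}\le CL(\estat+\edr)$.

{\bf Phase 2.} There remain $N'=\lfloor N/2\rfloor\ge N/3$ rounds. Give the last iteration of each round the stepsize $\lambda=\min\{1,(H/N')\log(KT)\}$, and give all other iterations stepsize zero.

Conditionally on Phase 1, this is a run of \eqref{eq:alg} from a common table with entries in $[0,H]$. The last iteration of a round is never local, so $\tau_t=0$ throughout this run. Also $m_t\le\lambda$. Theorem~\ref{thm:upper} gives
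\[
\linf{\Delta_T}\le e^{-\lambda N'/H}\linf{\Delta_{T_1}}+CH^{3/2}\sqrt{\frac{\lambda L}K}
\le e^{-N/(3H)}\linf{\Delta_{T_1}}+\frac H{KT}+\frac{CLH^2}{\sqrt{KN}} .
\]
Since $H/(KT)\le\estat$ and $H^2/\sqrt{KN}<\edr$, the right-hand side is at most $CL\,\mathcal R(1/3)$. \qed

\end{document}
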